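# Learning Optimal Policies for Perishable and Nonconvex Inventory Systems from Censored Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer observes sales rather than demand, waits $L$ periods for each order, pays setup costs or buys in batches, and discards goods that expire. Optimal policies for such systems have no known simple form. Existing learning guarantees therefore compete with a heuristic, exclude lead times, or grow with the number of possible demand values. In this work, we prove that optimistic planning attains regret $\tilde O(L+\sqrt T)$ over $T$ periods against the optimal policy that knows the demand distribution. The result allows nonconvex ordering costs, restrictions on order sizes, any product lifetime and any fixed issuing order. It holds uniformly over bounded demand distributions whose mean is bounded away from zero. A lower bound shows that the rate is optimal up to logarithmic factors for every lifetime. The analysis uses no convexity. It rests on the fact that a short pause in deliveries empties the shelf, which limits how long any good policy can be affected by a past demand.

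## 1 Introduction

In online inventory control, a learner orders goods while learning the demand distribution from its own sales. Customers who find an empty shelf leave unrecorded, so each observation is censored at a level set by earlier orders. With a lead time, the state of this Markov decision process (MDP) includes all outstanding orders. With perishable goods, it also includes the age of every unit in stock.

Most learning algorithms avoid this large state space by tuning a simple policy, such as a base-stock level (Huh et al., 2009; Zhang et al., 2018, 2020; Agrawal and Jia, 2022). When that family is not optimal, their regret against the optimal policy is linear in $T$. Chen et al. (2024) compete with the optimal policy when the lead time is long enough for constant orders to be nearly optimal. Their argument concerns durable goods without setup costs.

In this work, we compete with the optimal policy in systems where no such family is available. The transition kernel is a mixture of known deterministic kernels, one for each demand value, with the demand distribution as the weights. General bounds for such models are linear in the dimension of the mixture (Ayoub et al., 2020; Wan et al., 2024), which is infinite here.

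Two obstacles remain even after the ordering of demand values is exploited. First, an unsold unit may stay on the shelf for $L$ periods before a new decision has any effect, so a Lipschitz argument multiplies $\sqrt T$ by a power of $L$. Second, without convexity the value function can change sharply just below the censoring level, where the learner has the least data. We ask:

> ***What is the minimax regret against the optimal policy when demand is censored, orders are delayed, goods perish and ordering costs are nonconvex?***

Our contributions are the following.

- We give an algorithm with expected regret $\tilde O(L+\sqrt T)$, with a constant that does not depend on the lifetime (Theorem 4.2). To our knowledge, no $\sqrt T$ bound against the optimal policy was known for general censored demand and a positive lead time with setup costs, batch ordering or perishability.
- We prove a lower bound of $\tilde\Omega(L+\sqrt T)$ for every lifetime and issuing order (Theorem 4.4).
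- We show that the cost of any low-regret policy has short memory (Lemma B.3). This yields a variance bound that removes the first obstacle (Lemma B.4), and a sharper bound near the censoring level that removes the second (Lemma B.5).

The guarantee is statistical. The algorithm calls a planner for the problem with known demand, and we do not claim polynomial running time.

**Notations.** We identify a distribution with its distribution function, and write $\mathbb E_Fg$ and $\mathrm{Var}_F(g)$ for the mean and variance of $g(D)$ when $D\sim F$. Constants $C,c>0$ depend only on the parameters $h,p,\theta,\mu,\bar q,\bar c$ of Section 3. We write $A\lesssim B$ if $A\le CB\log^kT$ for an absolute constant $k$. Throughout, $T\ge2$.

## 2 Related works

For durable goods with lead times, Huh et al. (2009) and Zhang et al. (2020) obtained regret of order $T^{2/3}$ and $\sqrt T$ against the best base-stock policy. Agrawal and Jia (2022) reduced the dependence on the lead time to $\tilde O(L\sqrt T)$, and Lyu et al. (2024) treated capped base-stock policies. Chen et al. (2024) proved $\tilde O(L+\sqrt T)$ against the best constant-order policy. This extends to the optimal policy once $L$ exceeds a distribution-dependent multiple of $\log T$. They also allow random supply, which we do not. At zero lead time, Yuan et al. (2021) obtained $\tilde O(\sqrt T)$ with setup costs, and Zhang et al. (2018) obtained $O(\sqrt T)$ for perishable goods against the best base-stock policy. Wan et al. (2024) compete with the optimal policy in episodic problems with finitely many demand values, by reduction to linear mixture MDPs.

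Several of our tools have precedents. Liu and Xu (2025) place divergence balls on the weights of a mixture of known kernels and estimate the weights from observed transitions. Our confidence set does this for cumulative weights. Han et al. (2026) plan with a downward-biased distribution function to learn base-stock levels, and we use the same form of optimism. Goldberg et al. (2016) and Xin and Goldberg (2016) exploit the independence of deliveries and demands within one lead time. Lemma A.1 is in the spirit of the bounds of Morton (1969). Bounding regret by the total variance of the value function follows Azar et al. (2017).

## 3 Lost-sales systems with perishability and general ordering costs

The system has a lead time $L\ge0$, a lifetime $m\in\{1,2,\dots,\infty\}$, and unit costs $h>0$ for holding, $p>0$ for lost sales and $\theta\ge0$ for expiry. These are known. The stock is a vector indexed by age. Sales are drawn from the age classes in a fixed, known order, such as oldest first or freshest first. The system starts empty, and period $t\in\{1,\dots,T\}$ proceeds as follows.

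1. If $t+L\le T$, the learner orders $a_{t+L}\ge0$ for delivery in period $t+L$, at cost $c_{t+L}(a_{t+L})$.
2. The delivery $a_t$ arrives, where $a_t=0$ for $t\le L$. The total stock is now $I_t$.
3. Demand $D_t$ occurs, and the learner observes only the sales $\min\{I_t,D_t\}$.
4. The leftover is $Y_t=(I_t-D_t)^+$. The part $O_t$ that has been on the shelf for $m$ periods expires, and $Z_t=Y_t-O_t$ is carried over. The learner pays $hY_t+p(D_t-I_t)^++\theta O_t$.

**Assumption 3.1.** There are known constants $\mu>0$, $\bar q\ge1$ and $\bar c$ such that:

(i) the demands are i.i.d. from an unknown distribution $F$ on $[0,1]$ with mean at least $\mu$;

(ii) each $c_t:[0,\infty)\to[0,\infty]$ is known and lower semicontinuous, $c_t(0)=0$, and $c_t(q)\le\bar c$ for some $q\in[1,\bar q]$.

An infinite cost marks a forbidden order size. The assumption covers setup costs, quantity discounts, truckload costs, batch ordering and minimum order quantities.

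Every delivered unit is sold, expires or remains at the end. Hence the total cost equals

$$p\sum_tD_t+\sum_t\big(r_t(a_t)+\psi_t\big),\qquad r_t(q)=c_t(q)-pq,\qquad \psi_t=hY_t+(\theta+p)O_t, \tag{1}$$

with the convention that $pZ_t$ is added to $\psi_t$ in the last period. We call the second sum the *net cost*. The first sum does not depend on the policy.

**Proposition 3.2 (Monotone coupling).**

(a) The stock vector and $Y_t,O_t,Z_t$ are nondecreasing in the initial stock and the deliveries, and nonincreasing in the demands. Sales are nondecreasing in the initial stock and the deliveries.

(b) Adding $w$ units, or lowering one demand by $w$, raises each subsequent $Y_t,O_t,Z_t$ by at most $w$.

(c) Cancelling an order larger than $Q=\max\{\bar q,\,1+(p/h)(1+2p/h)\}$, with the other deliveries fixed, never increases the cost.

We therefore restrict orders to $[0,Q]$, so that $r_t\ge-pQ$.

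An *interval problem* with demand distribution $G$ minimizes the expected net cost over $H$ consecutive periods, relabelled $1,\dots,H$, starting from empty stock. Some deliveries may be required to be zero. Delivery $a_s$ may depend on the demands up to period $s-L-1$ and on independent randomness. The state $x_t$ at the start of period $t$ consists of the stock vector and $a_t,\dots,a_{t+L-1}$. Set $V_{H+1}^G=0$ and

$$V_t^G(x_t)=\min_{a_{t+L}}\Big\{r_{t+L}(a_{t+L})+\mathbb E_G\big[\psi_t+V_{t+1}^G(x_{t+1})\big]\Big\}, \tag{2}$$

where deliveries after period $H$ are zero and cost nothing. The optimal value is

$$J(G)=\min_{a_1,\dots,a_L}\Big\{\sum_{s\le L}r_s(a_s)+V_1^G(x_1)\Big\}.$$

The *$G$-optimal policy* selects these minimizers at every state.

**Proposition 3.3 (Value functions).** The minima are attained. Each $V_t^G$ is nondecreasing in every coordinate and $CH$-Lipschitz in the $\ell_1$ norm. If $G\le F$ pointwise, then $V_t^G\le V_t^F$ and $J(G)\le J(F)$.

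**Learning goal.** Let $\mathrm{OPT}$ be the least expected cost over $T$ periods of a policy that knows $F$ and observes uncensored demands. The regret $\mathrm{Reg}(T)$ is the learner's expected cost minus $\mathrm{OPT}$.

**Remark 3.4.** Some condition on the mean is necessary. Suppose that $m=\infty$ and the only positive order is one unit, at zero cost. Without ordering, the learner cannot distinguish $D\equiv0$ from $D\equiv1$. Under $D\equiv0$, an early order costs $\Omega(T)$.

## 4 Algorithm and theoretical guarantees

For a sufficiently large constant $c_0$, set

$$\iota=\lceil c_0\log T\rceil,\qquad \ell=\iota^4,\qquad H=L+\ell+\lceil\sqrt T\rceil,\qquad N_0=\iota^3H,\qquad \eta=1/(\iota T^3).$$

The event $\{D_s\le u\}$ can be read from the sales whenever $I_s>u$. At a given time, let $N(u)$ count the past periods with $I_s>u$, and let $\hat F(u)$ be the fraction of these with $D_s\le u$. For $u$ in the mesh $\mathcal M=\eta\mathbb Z\cap[0,1)$, define

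$$\underline F(u)=\min\big\{y\in[0,1]:N(u)\,\mathrm{kl}(\hat F(u),y)\le\iota\big\},$$

where $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence. The optimistic model is

$$G(u)=\max\{\underline F(u'):u'\in\mathcal M,\ u'\le u\}\quad\text{for }0\le u<1,\qquad G(1)=1. \tag{3}$$

Call $G$ *valid* if $N(u)\,\mathrm{kl}(\hat F(u),F(u))\le\iota$ for all $u\in\mathcal M$. Write $\nu=F(1-F)$.

**Lemma 4.1.** With probability at least $1-T^{-20}$, every model computed is valid. There is a function $\delta\ge0$ with $\int_0^1\delta\le\eta$ such that every valid model satisfies, for all $u\in[0,1)$,

$$0\le F(u)-G(u)\le C\Big(\sqrt{\iota\nu(u)/N(u)}+\iota/N(u)+\delta(u)\Big).$$

A *block* consists of $H$ consecutive periods. Its interval problem forbids deliveries in the last $\ell$ periods.

> **Algorithm 1: Optimistic block planning**
>
> 1. Starting in period $L+1$, have one order delivered every $\ell$ periods, $N_0$ times. Each has size in $[1,\bar q]$ and cost at most $\bar c$.
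> 2. Divide the periods after $2L+N_0\ell$ into blocks. Order nothing for a final incomplete block.
> 3. For each block, compute $G$ by (3), $L$ periods before the block starts. Choose the block's deliveries by its $G$-optimal policy.
> 4. If any stock remains when a block starts, place no further orders.

Sales determine the stock vector, so the algorithm uses only censored observations. Step 1 ensures $N(u)\ge N_0$ for all $u<1$.

### 4.1 Upper bound

**Theorem 4.2.** Under Assumption 3.1, for every $L\ge0$, every lifetime and every issuing order, Algorithm 1 satisfies

$$\mathrm{Reg}(T)\le C\,(L+\sqrt T)\log^kT.$$

Here $k$ is an absolute constant, and $C$ and $c_0$ depend only on $h,p,\theta,\mu,\bar q,\bar c$.

No density, finite support or mixing condition is needed. The rate agrees with that of Chen et al. (2024), and it holds here against the optimal policy for every lead time, with setup costs and perishability. At $L=0$, it matches the rate of Zhang et al. (2018) up to logarithmic factors, against the optimal policy instead of the best base-stock policy.

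**Remark 4.3.** The proof starts from one observation. Emptying the shelf every $n$ periods costs $\tilde O(1/n)$ per period. A good policy can therefore owe only $\tilde O(1/n)$ of its cost per period to the stock it held $n$ periods earlier. Summing over dyadic $n$ bounds the variance of the value function by $\tilde O(1)$ per period, up to a term proportional to the estimation error.

Censoring needs more. At distance $w$ below the censoring level, the learner effectively faces $1/w$ separate estimation problems. We show that this region carries only $\tilde O(w)$ variance per period, so the two factors cancel.

### 4.2 Lower bound

**Theorem 4.4.** Fix $K\in(0,p)$ and a closed set $\mathcal Q$ with $\{0,1\}\subseteq\mathcal Q\subseteq[0,1]$. Suppose that orders must lie in $\mathcal Q$ and each positive order costs $K$. There are $c,T_0>0$, depending only on $h,p,\theta,K$, with the following property. For every $L$, lifetime, issuing order, horizon $T\ge\max\{4L,T_0\}$ and algorithm, some Bernoulli demand with mean at least $h/(h+p)$ gives

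$$\mathrm{Reg}(T)\ge c\big(L+\sqrt T/\log^2T\big).$$

Thus the minimax regret is $\tilde\Theta(L+\sqrt T)$, both with setup costs ($\mathcal Q=[0,1]$) and with a fixed batch size ($\mathcal Q=\{0,1\}$).

## 5 Discussion and conclusion

We determined, up to logarithmic factors, the minimax regret of lost-sales inventory control with censored demand, perishable goods and nonconvex ordering costs. The lead time enters additively, and the lifetime does not enter the rate.

Three questions remain. First, we have not optimized the logarithmic factors or the dependence on $p/h$ and $\mu$. Second, we assume that deliveries equal orders, so unknown random supply is not covered. Third, directly solving a discretization of (2) takes time exponential in the lead time and in any finite lifetime. It is open whether a polynomial-time algorithm attains the same regret in this generality.

## A Proofs of the structural results

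### A.1 Proof of Proposition 3.2

After demand $D$, an age class holding $z_i$ units retains $\big(z_i-(D-\sum_{j\prec i}z_j)^+\big)^+$, where $j\prec i$ means that class $j$ is issued earlier. This is nondecreasing in $z$ and nonincreasing in $D$. Induction over periods gives (a).

In (b), the two stock vectors are ordered after the change, and their totals differ by at most $w$. The larger system then sells and discards at least as much in every period. The difference therefore never grows.

For (c), suppose that cancelling an order of size $q$ loses $\lambda$ sales in total. It loses at most one unit of sales per period. Hence it saves at least $h(q-1)$ in holding cost, and also at least $h\sum_{j\ge1}(\lambda-j)^+\ge h\lambda(\lambda-1)/2$. The first bound is at least $p\lambda$ when $\lambda\le1+2p/h$, and the second is at least $p\lambda$ otherwise. Ordering and expiry costs do not increase. ∎

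### A.2 Proof of Proposition 3.3

A system started in one state can copy the orders of a system started in another. Proposition 3.2(a,b) then gives monotonicity and the Lipschitz bound. The objective in (2) is lower semicontinuous on a compact set, so measurable minimizers exist.

The quantity $\psi_t+V_{t+1}^G(x_{t+1})$ is nonincreasing in $D_t$. If $G\le F$, its mean under $G$ is therefore at most its mean under $F$. Backward induction gives the last claim. ∎

### A.3 Optimal policies hold little stock

Within an interval problem, let $\mathcal F_t$ be generated by $D_1,\dots,D_t$, and let it be trivial for $t\le0$. Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal F_t$. Set

$$\alpha=h/(h+p),\qquad u_0=1+Q+2Q\lceil p/h\rceil,\qquad u_1=u_0+1,\qquad U=\iota^3.$$

**Lemma A.1.** Suppose the $G$-optimal policy orders $a_s>0$ at some state. Then $r_s(a_s)\le0$. Moreover, from that state and under demand distribution $G$, the probability of $Y_s\ge u_0$ is at most $1-\alpha$.

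*Proof.* Cancel $a_s$ and keep all other deliveries as functions of the demands. No $\psi_t$ increases, so optimality gives $r_s(a_s)\le0$.

Let $\lambda\le a_s$ be the total sales lost by the cancellation. The original cost rises by at most $p\lambda$. Each age class holds at most $Q$ units, so the leftover falls by at most $1+Q\le2Q$ per period.

On $\{Y_s\ge u_0\}$, the modified system thus has no stockout in periods $s,\dots,s+\lceil p/h\rceil$. It saves $ha_s$ in period $s$. If $\lambda>0$, it also saves at least $h\lambda$ in each of the next $\lceil p/h\rceil$ periods. So the cost falls by at least $ha_s$ on this event. Optimality gives $h\,\mathbb P(Y_s\ge u_0)\le p\,\mathbb P(Y_s<u_0)$. ∎

A superscript $[t]$ denotes the system with the same deliveries and demands whose stock is removed at the end of period $t$. We set $Y_t^{[t]}=0$. For $t\le0$, this is the original system.

**Lemma A.2.** Suppose that the demands have distribution $F$, and that $\mathbb P_{s-L-1}(Y_s\ge u_1)\le1-\alpha/2$ whenever $a_s>0$. Let $\mathcal B$ be the event that some $Y_s$ exceeds $U$, or that some $\ell$ consecutive demands sum to less than $U+1$. Then $\mathbb P(\mathcal B)\le T^{-20}$.

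*Proof.* *Growth within one lead time.* Let $0<s-t\le L+1$. Treat the realized deliveries as fixed numbers and draw fresh demands. We claim that, for almost every realized delivery sequence,

$$\mathbb P\big(Y_s^{[t]}\ge u_1\big)\le1-\alpha/2. \tag{4}$$

Suppose $a_s>0$. The deliveries up to period $s$ are $\mathcal F_{s-L-1}$-measurable, the demands $D_{t+1},\dots,D_s$ are independent of $\mathcal F_{s-L-1}$, and $Y_s^{[t]}\le Y_s$. The hypothesis therefore gives (4). If $a_s=0$, use $Y_s^{[t]}\le Y_{s-1}^{[t]}$ and induction.

Let $j$ be the largest index in $[t,s)$ with $Y_s^{[j]}\ge u_1$. By (4), it exists with probability at most $1-\alpha/2$. The event $\{j=i\}$ depends only on $D_{i+1},\dots,D_s$, so it is independent of $Y_i^{[t]}$. Proposition 3.2(b) gives

$$Y_s^{[t]}\le Y_s^{[j]}+Y_j^{[t]}\le u_1+Q+Y_j^{[t]}.$$

Hence, for $z\ge0$,

$$\mathbb P\big(Y_s^{[t]}\ge z+u_1+Q\big)\le(1-\alpha/2)\max_{t\le i<s}\mathbb P\big(Y_i^{[t]}\ge z\big).$$

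Iterate this bound and apply it conditionally on $\mathcal F_{s-L-1}$. Except with probability $T^2(1-\alpha/2)^\iota$, we get $Y_s^{[t]}\le\iota(u_1+Q)$ for all such pairs $(t,s)$.

*Longer periods.* Fix $s$. Let $t_1$ be the first period from $s$ onward with a positive delivery, and let $t_{i+1}$ be the first such period from $t_i+L+1$ onward. The event $\{t_i=t\}$, and on it the values $Y_{t_1},\dots,Y_{t_{i-1}}$, are determined by $\mathcal F_{t-L-1}$. So the probability that $t_1,\dots,t_\iota$ all exist and have $Y_{t_i}\ge u_1$ is at most $(1-\alpha/2)^\iota$.

Outside these events, the positive deliveries in any run of periods with $Y\ge u_1$ are covered by at most $\iota$ windows of length $L+1$. The stock grows by at most $\iota(u_1+Q)$ in each window and does not grow between windows. Thus $Y\le u_1+\iota^2(u_1+Q)\le U$.

Finally, Hoeffding's inequality bounds the probability that a given $\ell$ demands sum to less than $U+1$ by $e^{-\mu^2\ell/2}$. A union bound completes the proof for large $c_0$. ∎

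## B Regret analysis

### B.1 Proof of Lemma 4.1

Fix $u\in\mathcal M$. Since $I_s$ is determined before $D_s$, the indicators $\mathbf 1\{D_s\le u\}$ at the successive periods with $I_s>u$ form an initial segment of an i.i.d. Bernoulli sequence. By Lemma D.1 and a union bound, some model is invalid with probability at most $2T\eta^{-1}e^{-\iota}\le T^{-20}$.

For a valid model, $\underline F\le F$ on $\mathcal M$, so $G\le F$. Lemma D.1 and the triangle inequality show that, on $\mathcal M$, both $\sqrt F-\sqrt{\underline F}$ and $\sqrt{1-\underline F}-\sqrt{1-F}$ are at most $2\sqrt{\iota/N}$. Therefore

$$F-\underline F\le4\sqrt{\iota\min\{F,1-F\}/N}+4\iota/N\quad\text{on }\mathcal M.$$

For general $u$, let $\bar u$ be the largest mesh point not exceeding $u$, and set $\delta(u)=F(u)-F(\bar u)$. Then $\int\delta\le\eta$, $N(\bar u)\ge N(u)$ and $\nu(\bar u)\le\nu(u)+\delta(u)$. The claim follows from $\min\{F,1-F\}\le2\nu$ and $\sqrt{\iota\delta/N}\le\delta+\iota/N$. ∎

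### B.2 One-step errors

Partition $\mathcal V=\{u:\nu(u)\ge1/T\}$ according to the values of $\lfloor\log_2F\rfloor$ and $\lfloor\log_2(1-F)\rfloor$. This gives at most $C\iota$ intervals, which we call *bands*. On each band, $F$ and $1-F$ vary by a factor of at most two.

**Lemma B.1.** Let $G$ be valid, and let $g$ be nonincreasing and $\Lambda$-Lipschitz on $[0,1]$. Then

$$0\le\mathbb E_Fg-\mathbb E_Gg\le C\Lambda\eta+C\int_0^1\frac{\iota}{N}|g'|+C\int_{\mathcal V}\sqrt{\frac{\iota\nu}{N}}\,|g'|, \tag{5}$$

$$\int_{\mathcal V}\sqrt\nu\,|g'|\le C\sqrt{\iota\,\mathrm{Var}_F(g)}. \tag{6}$$

*Proof.* We have $g(D)=g(1)+\int_0^1\mathbf 1\{D\le u\}|g'(u)|\,du$. So $\mathbb E_Fg-\mathbb E_Gg=\int(F-G)|g'|$. Now (5) follows from Lemma 4.1, since $\nu<1/T\le1/N$ outside $\mathcal V$.

The same representation gives

$$\mathrm{Var}_F(g)=\iint F(u\wedge u')\big(1-F(u\vee u')\big)|g'(u)||g'(u')|\,du\,du'.$$

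The kernel is nonnegative, and it is at least $\frac12\sqrt{\nu(u)\nu(u')}$ when $u,u'$ share a band. Cauchy–Schwarz over the bands gives (6). ∎

### B.3 Analysis of one block

Fix a complete block, so that $H\le T$. Condition on the history at the time its model $G$ is computed. Assume that $G$ is valid and that the block starts empty. The block runs the $G$-optimal policy under demands from $F$. Sums over periods are restricted to $1,\dots,H$.

Let $g_t(u)$ be the value of $\psi_t+V_{t+1}^G(x_{t+1})$ when $D_t=u$. This function is $\mathcal F_{t-1}$-measurable, nonincreasing, $CH$-Lipschitz, and constant for $u\ge I_t$. Define

$$e_t=\mathbb E_Fg_t-\mathbb E_Gg_t\ge0,\qquad \mathcal E=\mathbb E\sum_te_t.$$

Equation (2) becomes

$$V_t^G(x_t)=r_{t+L}(a_{t+L})+\mathbb E_{t-1}\big[\psi_t+V_{t+1}^G(x_{t+1})\big]-e_t. \tag{7}$$

Telescoping and Proposition 3.3 give

$$\mathbb E[\text{net cost of the block}]=J(G)+\mathcal E\le J(F)+\mathcal E. \tag{8}$$

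**Lemma B.2.** In this block, $\mathbb P(\mathcal B)\le T^{-20}$.

*Proof.* Condition on $\mathcal F_{s-L-1}$ and suppose $a_s>0$. Then $f=\min\{1,(Y_s-u_0)^+\}$ is a function of at most $L+1$ remaining demands. It is nonincreasing and 1-Lipschitz in each. Let $f_j$ be its mean when the first $j$ of these demands are fixed and the rest are drawn from $G$. Lemma A.1 gives $f_0\le1-\alpha$.

Under $F$, the sequence $f_j$ is a submartingale with values in $[0,1]$. Its conditional variances therefore have expected sum at most one. Apply (5) and (6) at each step, with $N\ge N_0$, and use Cauchy–Schwarz:

$$\mathbb Ef-f_0\le C\Big((L+1)\eta+\frac{\iota(L+1)}{N_0}+\iota\sqrt{\frac{L+1}{N_0}}\Big)\le\frac C{\sqrt\iota}\le\frac\alpha2.$$

Since $\mathbf 1\{Y_s\ge u_1\}\le f$, Lemma A.2 applies. ∎

Stocks and one-period costs are always $O(T)$, and value functions are $O(T^2)$. Hence $\mathcal B$ contributes $O(T^{-10})$ to each of the sums below. So do the terms involving $\epsilon_t=CH\,\mathbb P_{t-1}(\mathcal B)$. We call such contributions *negligible*.

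**Lemma B.3 (Short memory).** For $1\le n\le H$,

$$\sum_s\mathbb E\big[\psi_s-\psi_s^{[s-n]}\big]\lesssim H/n+\mathcal E.$$

*Proof.* Cancel the deliveries in the $\ell$ periods ending at each multiple of $n$, and keep the others as functions of the demands. This is a feasible policy for the block problem, so its expected net cost is at least $J(F)$. The cancellations raise $\sum_sr_s$ by at most $pQ\ell H/n$.

Outside $\mathcal B$, the modified system is empty at every multiple of $n$. The last multiple of $n$ before $s$ is at least $s-n$. By Proposition 3.2(a), the modified value of $\psi_s$ is then at most $\psi_s^{[s-n]}$. Comparing with (8) proves the claim. ∎

For $t\le s\le t+L$, the deliveries up to period $s$ are $\mathcal F_{t-1}$-measurable. Let $\Psi_{t,s}(u)$ be the mean of $\psi_s$ given $\mathcal F_{t-1}$ when $D_t$ is set to $u$. Let $\Psi_t=\sum_{s=t}^{t+L}\Psi_{t,s}$.

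Let $\mathcal N$ be the set of powers of two in $[1,L]$. Grouping the lags $s-t$ into dyadic ranges and applying Cauchy–Schwarz gives, for any real numbers $y_s$,

$$\Big(\sum_{s=t}^{t+L}y_s\Big)^2\le C\iota\Big(y_t^2+\sum_{n\in\mathcal N}n\sum_{s=t+n}^{t+L}y_s^2\Big). \tag{9}$$

**Lemma B.4 (Total variance).** $\ \mathbb E\sum_t\mathrm{Var}_F(g_t)\lesssim H(1+\mathcal E)$.

*Proof.* *Step 1: the next $L$ periods.* Let $d_{t,s}=\mathbb E_t\psi_s-\mathbb E_{t-1}\psi_s$. Then $\Psi_t(D_t)-\mathbb E_F\Psi_t=\sum_{s=t}^{t+L}d_{t,s}$ and $|d_{t,t}|\le C$.

Fix $s$ and $n\in\mathcal N$, and put $R=\psi_s-\psi_s^{[s-n]}$. The variable $\psi_s^{[s-n]}$ depends only on $\mathcal F_{s-L-1}$ and the demands after period $s-n$. Its conditional means given $\mathcal F_{s-n}$ and $\mathcal F_{s-L-1}$ therefore agree. By orthogonality of martingale differences,

$$\sum_{t=s-L}^{s-n}\mathbb Ed_{t,s}^2=\mathbb E\big(\mathbb E_{s-n}R-\mathbb E_{s-L-1}R\big)^2\le\mathbb ER^2.$$

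Outside $\mathcal B$, we have $0\le R\le CU$. So (9) and Lemma B.3 give

$$\mathbb E\sum_t\mathrm{Var}_F(\Psi_t)\lesssim H+\sum_{n\in\mathcal N}n(H/n+\mathcal E)\lesssim H(1+\mathcal E). \tag{10}$$

*Step 2: the true value function.* Define $g_t^*$ as $g_t$, with $V^F$ in place of $V^G$. For $0\le u'\le u\le1$, we claim

$$0\le g_t^*(u')-g_t^*(u)\le\Psi_t(u')-\Psi_t(u)+C\ell+\epsilon_t. \tag{11}$$

Let the system with $D_t=u$ continue $F$-optimally. Let the system with $D_t=u'$ copy its orders, except that it cancels the deliveries in periods $t+L+1,\dots,t+L+\ell$.

Through period $t+L$, the expected difference in $\sum_s\psi_s$ is $\Psi_t(u')-\Psi_t(u)$. Each of the next $\ell$ periods adds at most $C$, including the cost of cancellation. If the copying system is then empty, it incurs no further excess cost. Otherwise it incurs at most $CH$ more.

Drive both systems by the actual demands after period $t$. At the end of period $t+L$, the total stock of the copying system differs from the learner's by at most one. It can therefore fail to empty only on $\mathcal B$. This proves (11), which implies

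$$\mathrm{Var}_F(g_t^*)\le C\big(\mathrm{Var}_F(\Psi_t)+\ell^2+\epsilon_t^2\big).$$

*Step 3: the optimistic value function.* Let $W_t=V_t^F(x_t)-V_t^G(x_t)\ge0$. Then $W_{t+1}=g_t^*(D_t)-g_t(D_t)$ and $W_{H+1}=0$. By (2) and (7), $W_t\le\mathbb E_{t-1}W_{t+1}+e_t$. Hence

$$\mathbb E\sum_t\mathrm{Var}_F(g_t^*-g_t)\le\mathbb E\sum_t\big[W_t^2-(\mathbb E_{t-1}W_{t+1})^2\big]\le2\,\mathbb E\sum_tW_te_t.$$

We have $V_t^G\ge-pQH$. The learner's orders have $r\le0$, so $V_t^F(x_t)\le\mathbb E_{t-1}\sum_{s\ge t}\psi_s$. Thus $W_t\le CH(U+\epsilon_t)$, and the last display is $\lesssim H(1+\mathcal E)$. Combining the three steps proves the lemma. ∎

**Lemma B.5 (Variance near the censoring level).** For $w\in[T^{-2},1]$, let

$$\kappa_t=\mathbb P_{t-1}(D_t\le I_t-w)\,\mathbb P_{t-1}(D_t\ge I_t+w),\qquad \Delta_t=g_t(I_t-w)-g_t(I_t).$$

Then, summing over periods with $\kappa_t>0$,

$$\mathbb E\sum_t\kappa_t\Delta_t^2\lesssim wH(1+\mathcal E).$$

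*Proof.* *Step 1: two comparisons.* Call period $s$ a *deep stockout* if $D_s\ge I_s+w$. Let $\sigma_t$ be the first deep stockout after $t$, or $H$ if there is none. Let $\mathbb E^\circ$ denote expectation given $\mathcal F_{t-1}$ and a deep stockout at $t$. Set

$$\tau_t=\mathbb E^\circ[\sigma_t-t],\qquad \bar e_t=\mathbb E^\circ\sum_{s=t+1}^{\sigma_t}e_s.$$

As $t$ ranges over deep stockouts, the intervals $(t,\sigma_t]$ are disjoint. Also, $\kappa_t$ is at most the conditional probability of a deep stockout at $t$. Therefore

$$\mathbb E\sum_t\kappa_t\tau_t\le H,\qquad \mathbb E\sum_t\kappa_t\bar e_t\le\mathcal E. \tag{12}$$

Under $\mathbb E^\circ$, the learner's system is empty after period $t$. Compare it with a primed system that had demand $I_t-w$ in period $t$ and has the same later demands. For any feasible orders, (2) and $G\le F$ give

$$V_s^G(x_s')\le r_{s+L}(a'_{s+L})+\mathbb E_{s-1}\big[\psi_s'+V_{s+1}^G(x'_{s+1})\big].$$

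Subtract (7) and sum up to a stopping time $\sigma\in[t,\sigma_t]$:

$$\begin{aligned}\Delta_t\le\bar e_t+\mathbb E^\circ\Big[&\sum_{s=t}^{\sigma}(\psi_s'-\psi_s)+\sum_{s=t+1}^{\sigma}\big(r_{s+L}(a'_{s+L})-r_{s+L}(a_{s+L})\big)\\&+V_{\sigma+1}^G(x'_{\sigma+1})-V_{\sigma+1}^G(x_{\sigma+1})\Big].\end{aligned}$$

First, copy all of the learner's orders and take $\sigma=\sigma_t$. The excess stock is at most $w$, so a deep stockout empties both systems. The final value difference is zero, and

$$\Delta_t\le\bar e_t+Cw(1+\tau_t).$$

Second, cancel the orders placed in periods $t+1,\dots,t+\ell$, copy the rest, and take $\sigma=\min\{\sigma_t,t+L+\ell\}$. If the primed system is empty at $\sigma$, then $x'_{\sigma+1}\le x_{\sigma+1}$ and the final value difference is nonpositive. If $\sigma=H$, it is zero.

In the remaining case, either the primed stock after period $t+L$ exceeds $U+1$, or the next $\ell$ demands sum to less than $U+1$. Given $\mathcal F_{t-1}$, this event does not depend on $D_t$, and it implies $\mathcal B$. It thus contributes at most $\epsilon_t$. Since $\psi_s'\ge\psi_s$ for $s\le t+L$, we obtain

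$$\Delta_t\le\bar e_t+\Delta_t^\Psi+C\ell+\epsilon_t,\qquad\text{where }\Delta_t^\Psi=\Psi_t(I_t-w)-\Psi_t(I_t).$$

We also have $\Delta_t\le CHw$. Together, the three bounds give

$$\Delta_t\le\Delta_t^\Psi+\epsilon_t+C\min\{\ell,\,w(1+\tau_t)\}+\min\{\bar e_t,\,CHw\}.$$

Square, use $\min\{a,b\}^2\le ab$, and apply (12):

$$\mathbb E\sum_t\kappa_t\Delta_t^2\lesssim\mathbb E\sum_t\kappa_t(\Delta_t^\Psi)^2+wH(1+\mathcal E). \tag{13}$$

*Step 2: returns to zero.* Let $y_{t,s}=\Psi_{t,s}(I_t-w)-\Psi_{t,s}(I_t)$, which lies in $[0,Cw]$. Fix $s$ and $n\in\mathcal N$ with $n<s$. For $0\le t\le s-n$, define

$$X_t=\mathbb E_t\big[\psi_s-\psi_s^{[t]}\big].$$

This is a nonnegative submartingale, because $\psi_s^{[t]}$ is nonincreasing in $t$.

Suppose $t\ge s-L$. Then $X_t=\Psi_{t,s}(D_t)-\Psi_{t,s}(I_t)$. So $X_t=0$ when $D_t\ge I_t$, and $X_t\ge y_{t,s}$ when $D_t\le I_t-w$. It follows that

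$$\kappa_ty_{t,s}\le\mathbb P_{t-1}(X_t=0)\,\mathbb E_{t-1}X_t.$$

Lemma D.2 with $\varepsilon=T^{-5}$ now gives

$$\mathbb E\sum_{t=s-L}^{s-n}\kappa_ty_{t,s}\le C\iota\,\mathbb E\big[\psi_s-\psi_s^{[s-n]}\big]+T^{-4}.$$

Apply (9) with $y_{t,s}^2\le Cwy_{t,s}$, and then Lemma B.3:

$$\mathbb E\sum_t\kappa_t(\Delta_t^\Psi)^2\lesssim wH+w\sum_{n\in\mathcal N}n(H/n+\mathcal E)\lesssim wH(1+\mathcal E).$$

Substituting into (13) completes the proof. ∎

### B.4 Proof of Theorem 4.2

We analyze the process in which any remaining stock is removed before each block and after the last one. It agrees with Algorithm 1 unless some stock is actually removed. By Lemmas 4.1 and B.2, and Hoeffding's inequality for the first phase, this happens with probability $O(T^{-19})$. Its contribution is negligible, as is that of blocks with invalid models.

From now on, sums over $t$ run over all periods of complete blocks with valid models. Let $\mathcal E_{\rm tot}=\mathbb E\sum_te_t$.

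*Step 1: comparison with the optimal policy.* The $T$-period problem is an interval problem whose first $L$ deliveries are zero. Lemmas A.1 and A.2 therefore apply to its optimal policy.

For each block, start from empty stock and copy that policy's deliveries in the first $H-\ell$ periods. Earlier demands act as independent randomness, so this is feasible for the block problem. The copy holds no more stock than the optimal policy, and it ends empty outside $\mathcal B$. Thus the block's $J(F)$ exceeds the optimal policy's expected net cost in that block by at most $pQ\ell$, up to a negligible term.

At most $2L+N_0\ell+H\lesssim H$ periods lie outside complete blocks. In each of them, the optimal policy's net cost is at least $-pQ$. The learner's is at most $C$, except on a negligible event, because each order of the first phase is gone within $\ell$ periods. By (8),

$$\mathrm{Reg}(T)\lesssim H+T/H+\mathcal E_{\rm tot}. \tag{14}$$

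*Step 2: counting samples.* Let $\bar I_t=\min\{I_t,1\}$, and let $N_t(\cdot)$ be the counts used for the block containing $t$. Let $w$ range over $2^{-1},\dots,2^{-\lceil2\log_2T\rceil}$. For $\bar I_t>w$, define

$$S_{t,w}=[\bar I_t-2w,\ \bar I_t-w)\cap[0,1),\qquad N_{t,w}=N_t(\bar I_t-w).$$

Then $N_t(u)\ge N_{t,w}$ on $S_{t,w}$.

Consider the periods whose $\bar I_t$ lies in a given half-open interval of length $w$. If $t$ is the $j$-th such period, the previous $j-1$ all had stock above $\bar I_t-w$. Fewer than $L+H\le N_0$ of them occurred after the current model was computed, and the first phase supplied $N_0$ further samples. So $N_{t,w}\ge j$. Consequently, for any union $A$ of $M$ such intervals,

$$\sum_{t:\,\bar I_t\in A}1/N_{t,w}\le CM\iota. \tag{15}$$

*Step 3: summing the errors.* Apply (5) to each $g_t$, whose derivative vanishes above $\bar I_t$. The sets $S_{t,w}$ cover $[0,\bar I_t)$ except for an interval of length at most $T^{-2}$. These intervals and the terms $CH\eta$ contribute $O(1)$ in total.

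Fix $w$. By (15) with $M=1/w$, the term $\iota/N$ in (5) contributes at most

$$\sum_tC\iota Hw/N_{t,w}\lesssim H.$$

It remains to bound the sum of $A_t=\int_{S_{t,w}\cap\mathcal V}\sqrt{\iota\nu/N_t}\,|g_t'|$. A period with $A_t>0$ is of one of two kinds.

(i) *The interval $[\bar I_t-2w,\bar I_t+2w]$ contains an endpoint of a band.* These values of $\bar I_t$ lie in $C\iota$ intervals of length $w$. By (6), $A_t\lesssim\sqrt{\mathrm{Var}_F(g_t)/N_{t,w}}$. Cauchy–Schwarz, (15) and Lemma B.4 bound the expected sum by

$$\lesssim\Big(\mathbb E\sum_t\mathrm{Var}_F(g_t)\Big)^{1/2}\lesssim\sqrt{T+H\mathcal E_{\rm tot}}.$$

(ii) *The interval $[\bar I_t-2w,\bar I_t+2w]$ lies inside one band.* Then $\bar I_t=I_t$. Take $\kappa_t$ and $\Delta_t$ from Lemma B.5 at scale $2w$. On $S_{t,w}$ we have $\nu\le4\kappa_t$, so $A_t\lesssim\Delta_t\sqrt{\kappa_t/N_{t,w}}$. Cauchy–Schwarz, (15) with $M=1/w$, and Lemma B.5 bound the expected sum by

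$$\lesssim\Big(\frac1w\,\mathbb E\sum_t\kappa_t\Delta_t^2\Big)^{1/2}\lesssim\sqrt{T+H\mathcal E_{\rm tot}}.$$

Summing over the $O(\log T)$ scales gives $\mathcal E_{\rm tot}\lesssim H+\sqrt{T+H\mathcal E_{\rm tot}}$. Hence $\mathcal E_{\rm tot}\lesssim H+\sqrt T$. Since $\sqrt T\le H\lesssim L+\sqrt T$, inequality (14) proves the theorem. ∎

## C Proof of Theorem 4.4

Here constants may also depend on $K$. Let the demand be Bernoulli with mean $\rho\in[\alpha,1]$, and define the *gain* as $p\sum_tD_t$ minus the cost. Ignoring the horizon, a unit that is sold at the first positive demand of its lifetime, and otherwise expires, has expected gain

$$\beta(\rho)=p-(p+\theta)(1-\rho)^m-h\sum_{j=1}^m(1-\rho)^j.$$

We have $\beta(\alpha)\le0$ and $\beta(1)=p$. Moreover, $h\le\beta'\le C$ on $[\alpha,1]$, uniformly in $m$. So there is a $\rho_0$ with $\beta(\rho_0)=K$, bounded away from $\alpha$ and $1$. Let $\rho_\pm=\rho_0\pm\varepsilon$. For $\varepsilon$ at most a small constant $\varepsilon_0$, both points stay bounded away from $\alpha$ and $1$, and $\beta(\rho_-)>0$.

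Choose $n=O(\log T)$ with $(1-\alpha)^n\le T^{-4}$. Other stock can only delay the sale of a unit. Hence an order of size $q\le1$ delivered by period $T-n+1$ has conditional expected gain at most $q\beta(\rho)-K+C/T$. Each later order gains at most $p$. Let $M$ count the positive orders delivered by period $T-n+1$. Whenever $\beta(\rho)>0$,

$$\mathbb E[\text{gain}]\le(\beta(\rho)-K)\,\mathbb EM+C\log T.$$

Never ordering has gain zero, so under $\rho_-$,

$$\mathrm{Reg}_-\ge h\varepsilon\,\mathbb E_-M-C\log T. \tag{16}$$

*The $\sqrt T$ term.* Under $\rho_+$, consider ordering one unit every $n$ periods. Except with probability $T^{-3}$, each unit is gone before the next arrives. This policy gains at least $c\varepsilon T/\log T-C$. Therefore

$$\mathrm{Reg}_+\ge c\varepsilon T/\log T-C\varepsilon\,\mathbb E_+M-C\log T.$$

Pinsker's inequality, applied to the $T$ uncensored demands, gives $\mathbb E_+M\le\mathbb E_-M+C\varepsilon T^{3/2}$. Together with (16),

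$$\mathrm{Reg}_++C\,\mathrm{Reg}_-\ge c\varepsilon T/\log T-C\varepsilon^2T^{3/2}-C\log T.$$

Take $\varepsilon=c_1/(\sqrt T\log T)$ for a small constant $c_1$. For $T\ge T_0$, one of the two regrets is at least $c\sqrt T/\log^2T$.

*The $L$ term.* The first $L$ orders are placed before any stock arrives. The expected number $b$ of positive orders among them therefore does not depend on $\rho$. With $\varepsilon=\varepsilon_0$, inequality (16) gives $\mathrm{Reg}_-\ge h\varepsilon_0b-C\log T$.

Under $\rho=1$, each order gains at most $p-K$, and ordering one unit in every period attains this. So the regret is at least $(p-K)(L-b)$. One of these two regrets is thus at least $cL-C\log T$. Combining the two lower bounds proves the theorem for large $T_0$. ∎

## D Auxiliary lemmas

**Lemma D.1 (Chernoff bound and Hellinger comparison; standard).** If $\hat y$ is the mean of $n$ independent Bernoulli($y$) variables, then $\mathbb P\big(n\,\mathrm{kl}(\hat y,y)>\iota\big)\le2e^{-\iota}$. For all $a,b\in[0,1]$,

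$$\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2.$$

The last lemma is a variant of Doob's upcrossing inequality.

**Lemma D.2.** Let $X_0,\dots,X_n$ be a submartingale with values in $[0,B]$. For every $\varepsilon>0$,

$$\mathbb E\sum_{t=1}^n\mathbb P_{t-1}(X_t=0)\,\mathbb E_{t-1}X_t\le\log(1+B/\varepsilon)\,\mathbb EX_n+n\varepsilon.$$

*Proof.* The function $\phi(x)=x\log(1+x/\varepsilon)$ is nonnegative, increasing and convex. At zero, it exceeds its tangent at $x$ by

$$x\phi'(x)-\phi(x)=\frac{x^2}{x+\varepsilon}\ge x-\varepsilon.$$

Take the tangent at $x=\mathbb E_{t-1}X_t\ge X_{t-1}$. This gives

$$\mathbb E_{t-1}\phi(X_t)\ge\phi(X_{t-1})+\mathbb P_{t-1}(X_t=0)\big(\mathbb E_{t-1}X_t-\varepsilon\big).$$

Sum over $t$, take expectations, and use $\phi(X_n)\le X_n\log(1+B/\varepsilon)$. ∎
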